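# Bottlenecks in the lower layers of the SC-graph

Claude

*Autonomous unpublished manuscript*

The source paper estimates overfitting bounds by random walks on the SC-graph of linear classifiers. It observes that only the lower layers matter, yet its walks are free to leave them. We ask how narrow the bottlenecks of a walk can be when it is kept in those layers. A walk that follows edges with probabilities proportional to weights $\omega(e)$ has *conductance*

$$\Phi=\min_S\frac{\omega(\partial S)}{\min\{\operatorname{vol}S,\operatorname{vol}\bar S\}},\qquad \operatorname{vol}S=\sum_{a\in S}\sum_{e\ni a}\omega(e).\tag{1}$$

Here $S$ and its complement $\bar S$ are nonempty, and $\partial S$ is the set of *cut edges* between them.

We find the worst case of (1), up to constant factors, for $L$ linearly separable objects in general position in a fixed dimension $d\geqslant3$. Put $\kappa=\lfloor (d-1)/2\rfloor$.

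- If the graph is truncated at layer $M$, where $d\leqslant M<L/(4d)$, the answer is $L^{-\kappa}$, independently of $M$.
- If layer $m$ gets the weight $e^{-m/T}$, where $1\leqslant T\leqslant L$, the answer is $T^{\kappa-1}L^{-\kappa}$. This remains true for noisy samples whose best classifier makes $O(T)$ errors.

## 1 Truncated walk

**Set of classifiers.** Let $\mathbb X=\{x_1,\dots,x_L\}\subset\mathbb R^d$ be a labeled sample. We assume throughout that $d\geqslant3$, $L\geqslant8d$, and any $d$ objects are linearly independent. We write $D=d-1$. The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line.

The hyperplanes $\langle w,x_i\rangle=0$ divide the weight space into cells. These cells form the set $A$ of linear classifiers, and the SC-graph $G$ joins cells that share a facet. The distance $\rho(a,b)$ in $G$ is the number of objects on which $a$ and $b$ disagree, and $B(a,r)$ is the closed ball in this metric. Let $m(a)$ be the number of errors of $a$, and let $a_0$ have the least number $m_0$. For an edge $e$, let $m(e)$ be the larger of the values at its ends.

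**Truncation.** The simplest way to confine the walk is to run it on the subgraph $G_M$ induced by $A_M=\{a: m(a)\leqslant M\}$, with unit weights. On a separable sample this graph is connected and has $O(L^\kappa M^{D-\kappa})$ edges (Clarkson and Shor, 1989). This alone gives $\Phi\geqslant cL^{-\kappa}M^{\kappa-D}$. We remove the dependence on $M$ by showing that every cut is thick at some scale.

**Lemma 1** *Suppose $m_0=0$, $S\subset A_M$, $a\in S$ and $b\in A_M\setminus S$. Then for some $r\geqslant1$ one of the balls $B(a,2r)$, $B(b,2r)$ contains at least $\bigl(r/(256D^3)\bigr)^{D-1}$ cut edges of $G_M$.*

**Theorem 2** *Suppose $m_0=0$. Then for every $M\geqslant1$ the walk on $G_M$ has*

$$\Phi\geqslant cL^{-\kappa}.\tag{2}$$

The proofs are in the Appendix. That of Lemma 1 combines a discrete form of the minimal separator argument of Papasoglu (2020) with a deformation in the style of Gromov (1983). The idea of drawing such inequalities from topology also appears in (Semmes, 1996). It is used there under a volume regularity assumption that SC-graphs do not satisfy.

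On a noisy sample $G_M$ can be disconnected (Section 4.4). One can then walk on $B(a_0,M+m_0)$, which contains $A_M$. Theorem 2 applies to this ball, as we see by relabeling the sample according to $a_0$.

## 2 Tempered walk

Instead of forbidding high layers we can discourage them. The *tempered walk* runs on all of $G$ with weights $\omega(e)=e^{-m(e)/T}$. Since $G$ has at most $CL^D$ edges, the layers above $m_0+T\ln(CL^D/\eta)$ have stationary probability at most $\eta$.

Cells can have very large degrees, so we first study another graph. Intersect the arrangement with the unit sphere $\mathbb S^D$. Call its 0-dimensional faces *vertices* and its 1-dimensional faces *segments*. For any face $\varphi$, let $\rho(\varphi)$ be the number of hyperplanes that strictly separate its relative interior from $a_0$. Put $\lambda(\varphi)=e^{-\rho(\varphi)/T}$, and extend $\lambda$ additively to sets of faces. An edge of $G$ has the $\lambda$-weight of its facet.

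**Lemma 3** *Suppose $1\leqslant T\leqslant L/(2D)$, the vertices are divided into two classes $V_1,V_2$, and $E_{12}$ is the set of segments joining the classes. Then*

$$\min\{\lambda(V_1),\lambda(V_2)\}\leqslant CT(L/T)^\kappa\,\lambda(E_{12}).$$

This is an isoperimetric version of the sampling argument of Clarkson and Shor (1989). It does not pass to $G$ directly, because one facet can contain a great many vertices. The next lemma deals with this.

**Lemma 4** *Suppose $T\geqslant1$, $S\subset A$, and volumes are computed with the edge weights $\lambda$. Then the vertices can be divided into classes $V_1,V_2$ so that*

$$\lambda(E_{12})\leqslant C\lambda(\partial S),\qquad \operatorname{vol}S\leqslant C\bigl(\lambda(V_1)+\lambda(\partial S)\bigr),\qquad \operatorname{vol}\bar S\leqslant C\bigl(\lambda(V_2)+\lambda(\partial S)\bigr).$$

**Theorem 5** *Suppose $1\leqslant T\leqslant L$. Then for arbitrary labels the tempered walk has*

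$$\Phi\geqslant c\,e^{-2m_0/T}\,T^{\kappa-1}L^{-\kappa}.\tag{3}$$

The closest earlier work we know is (Marc, 2026). It proves an isoperimetric inequality and rapid mixing for the whole chamber graph of an affine arrangement in general position in $\mathbb R^3$. In our setting the whole graph corresponds to the endpoint $T=L$ of (3), which gives conductance at least $c/L$ in every fixed dimension. We know of no earlier isoperimetric results for the lower layers. The hyperplane walks of Brown and Diaconis (1998) are different chains, which may cross many hyperplanes in one step.

## 3 Samples with narrow bottlenecks

**Sharpness.** A single construction matches both bounds.

**Theorem 6** *(a) Suppose $M$ is an integer with $d\leqslant M<L/(4d)$. Then on some separable sample the walk on $G_M$ has $\Phi\leqslant CL^{-\kappa}$.*

*(b) Suppose $1\leqslant T\leqslant L$ and $\bar m$ is an integer with $0\leqslant\bar m\leqslant L/(16d)$. Then on some sample with $m_0\leqslant\bar m$ the tempered walk has $\Phi\leqslant Ce^{-\bar m/T}T^{\kappa-1}L^{-\kappa}$.*

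Consider separable samples. For $d=3,4$ both kinds of confinement keep the conductance at least $c/L$. From $d=5$ on they differ. Truncation can create a bottleneck of order $L^{-\kappa}$ even at a height proportional to $L$, while tempering gains the factor $T^{\kappa-1}$. A separable sample has only one source, so these bottlenecks are not caused by missed sources.

**Mixing.** It is known (Levin and Peres, 2017) that the lazy walk started at $a$ comes within total variation distance $\eta$ of its stationary distribution $\pi$ in $O\bigl(\Phi^{-2}\ln(1/(\eta\pi(a)))\bigr)$ steps. From the worst start it needs $\Omega(1/\Phi)$ steps to come within $1/4$. For the walks of Theorems 2 and 5 we have $\pi(a_0)\geqslant cL^{-D}$, so $O(\Phi^{-2}\ln(L/\eta))$ steps from $a_0$ suffice.

**What is not determined.** The sharp results concern conductance. They leave the usual quadratic gap for the mixing time. When $m_0$ is much larger than $T$, exponential slowdown can occur, but our two exponents differ by a factor of 2. The dimension is fixed throughout.

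## 4 Appendix

### 4.1 Random cones.

Faces are closed, and we view them either as cones or as subsets of $\mathbb S^D$. By general position, a vertex lies on exactly $D$ hyperplanes and in $2^D$ cells. A segment lies on $D-1$ hyperplanes. Every face contains a vertex.

For a set $R$ of hyperplanes, let $K_R$ be the intersection of their closed halfspaces that contain $a_0$. A *vertex of $K_R$* is a vertex in $K_R$ whose $D$ hyperplanes all belong to $R$.

- If $|R|<D$, there are no such vertices.
- If $|R|=D$, there are two antipodal ones, joined by $D$ half-circles.
- If $|R|>D$, then $K_R$ is a cone over a $D$-dimensional polytope with at most $|R|$ facets.

So for $|R|\geqslant D$ the graph of $K_R$ is connected (Balinski, 1961). It has at most $C|R|^\kappa$ vertices by the Upper Bound Theorem (McMullen, 1970).

If $R$ includes each hyperplane independently with probability $p$, then

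$$\mathsf P[v\text{ is a vertex of }K_R]=p^D(1-p)^{\rho(v)}.\tag{4}$$

Take $1\leqslant r\leqslant L$ and $p=1/(r+1)$, and sum (4) over $v$. Since $\mathsf E|R|^\kappa\leqslant C(pL)^\kappa$, at most $CL^\kappa r^{D-\kappa}$ vertices have $\rho(v)\leqslant r$. This is the bound of Clarkson and Shor. Any cell can play the role of $a_0$ here. Charging each pair (cell, facet) to a vertex of the facet, we get

$$\sum_{x\in B(a,r)}\deg x\leqslant CL^\kappa r^{D-\kappa}\qquad(a\in A,\ r\geqslant1).\tag{5}$$

The case $r>L$ follows from the case $r=L$.

### 4.2 Proof of the bound for the truncated walk.

**Proof of Lemma 1.** Assume that the lemma fails for $S,a,b$. In this proof a cut edge is any edge of $G$ between $S$ and $A\setminus S$. Put $r(x)=\min\{\rho(x,a),\rho(x,b)\}$, which is a 1-Lipschitz function.

Join $a$ to $a_0$ and $a_0$ to $b$ by shortest paths, and erase loops to obtain a simple path $P$. The value of $m$ drops by one with each step toward $a_0$. Hence

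$$B(y,r(y))\subseteq A_M\qquad(y\in P).\tag{6}$$

Let $W$ be the set of cells of $S$ incident to cut edges, and put

$$Z=\{x\in W:\ r(x)\geqslant32D,\ \rho(x,P)\leqslant r(x)/4\},\qquad s(x)=\frac{r(x)}{128D}.$$

Our assumption has two consequences.

(i) *If a cut edge lies on $P$, its end in $S$ belongs to $Z$.* Otherwise this one edge proves the lemma with $r=32D$.

(ii) *Every $z\in Z$ satisfies $|Z\cap B(z,s(z))|<\bigl(s(z)/(2D^2)\bigr)^{D-1}$.* Indeed, (6) gives $B(z,r(z)/2)\subseteq A_M$. So the cells of $Z\cap B(z,s(z))$ supply distinct cut edges of $G_M$. All of them lie within distance $2r(z)$ of whichever of $a,b$ is nearer to $z$. If (ii) failed, they would prove the lemma with $r=r(z)$.

The ball in (ii) contains $z$, so $s(z)>2D^2$ and $r(z)>256D^3$ for all $z\in Z$.

*Step 1: a coloring of $Z$.* Link two cells if their distance is at most $D$, and call the resulting components of a set its *clusters*. A cluster is *small* if it lies in $B(z,s(z))$ for some $z\in Z$. Put $Z_0=Z$. Let $Z_{i+1}$ be a subset of $Z_i$ of least cardinality such that all clusters of $Z_i\setminus Z_{i+1}$ are small. We claim that $Z_{D-1}$ is empty.

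Suppose $z\in Z_{D-1}$. Put $J=\lfloor s(z)/D\rfloor$, $B_j=B(z,jD)$ and $v_i(j)=|Z_i\cap B_j|$. For $j<J$, remove from $Z_{i+1}$ its cells in $B_j$, and add the cells of $Z_i$ in $B_{j+1}\setminus B_j$. Each cluster of the new complement lies either in $B_j$ or in an old cluster, so it is small. Minimality gives

$$v_i(j+1)\geqslant v_i(j)+v_{i+1}(j).$$

Since $v_{D-1}(j)\geqslant1$, induction gives $v_{D-1-k}(j)\geqslant\binom jk$. Thus

$$v_0(J)\geqslant\binom J{D-1}\geqslant\Bigl(\frac{s(z)}{2D^2}\Bigr)^{D-1},$$

contrary to (ii).

So the sets $Z_i\setminus Z_{i+1}$ color $Z$ in $D-1$ colors, and all monochromatic clusters are small. For each such cluster fix a *center* $z\in Z$ whose ball $B(z,s(z))$ contains it.

*Step 2: a deformation of the cut.* Choose a unit vector $p_\varphi$ in the relative interior of each face. These points define a barycentric subdivision of the arrangement. Let $\Sigma$ be the subcomplex formed by the facets of all cut edges.

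For each face $\varphi$ in $\Sigma$, choose a cell $x(\varphi)\in W$ containing it. If $x(\varphi)\in Z$, put $g(\varphi)=p_z$, where $z$ is the center of its monochromatic cluster. Otherwise put $g(\varphi)=p_\varphi$. Extend $g$ linearly over simplices, join it to the inclusion by the straight-line homotopy, and project radially to $\mathbb S^D$. We check that this homotopy is well defined and avoids $p_a$ and $p_b$.

A top simplex $\sigma$ of $\Sigma$ is a flag $\varphi_0\subset\dots\subset\varphi_{D-1}$. The cells $x(\varphi_j)$ all contain the vertex $\varphi_0$, so their pairwise distances are at most $D$. If none of them is in $Z$, then $\sigma$ stays in place and there is nothing to check.

Otherwise let $x\in Z$ be one of them. If $x(\varphi_j)\in Z$ has center $z_j$, then $r(z_j)\leqslant2r(x(\varphi_j))\leqslant4r(x)$, and therefore

$$\rho(x(\varphi_j),z_j)\leqslant s(z_j)\leqslant r(x)/(32D).$$

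Discard the $D$ hyperplanes through $\varphi_0$ and those that separate some $x(\varphi_j)$ from its center. At most $D+r(x)/32\leqslant r(x)/16$ hyperplanes are discarded. For every other hyperplane, all points $p_{\varphi_j}$ and $g(\varphi_j)$ lie strictly on the side of $x$, and so do their convex combinations. These combinations are therefore nonzero, and

$$\text{the track of }\sigma\text{ meets only cells of }B(x,r(x)/16).\tag{7}$$

In particular the track meets neither $a$ nor $b$.

*Step 3: a contradiction.* Let $\gamma$ be the simple arc from $p_a$ to $p_b$ through the chosen points of the cells and facets of $P$. Suppose that $g(\sigma)$ meets $\gamma$.

If no $x(\varphi_j)$ is in $Z$, then $\varphi_{D-1}$ is the facet of a cut edge on $P$, contrary to (i). So (7) applies and gives $\rho(x,P)\leqslant r(x)/16$. As $r(x)>256D^3$, all $D$ cells $x(\varphi_j)$ then belong to $Z$. Two of them have the same color, hence the same cluster and the same center. Thus $g$ identifies two corners of every top simplex whose image meets $\gamma$.

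We use homology with coefficients modulo 2. The sum of the top simplices of $\Sigma$ is a cycle, namely the boundary of the union of the cells of $S$. This union has the class $(1,0)$ in

$$H_D(\mathbb S^D,\mathbb S^D\setminus\{p_a,p_b\})=\mathbb Z_2^2,$$

whereas $H_D(\mathbb S^D)$ maps to the diagonal. Hence $[\Sigma]\neq0$ in $H_{D-1}(\mathbb S^D\setminus\{p_a,p_b\})$. By Step 2, $g_*[\Sigma]=[\Sigma]$.

On the other hand, $g$ factors through a simplicial map to an abstract complex on the points $g(\varphi)$. Simplices with identified corners vanish from the image cycle. So $g_*[\Sigma]$ is represented by a cycle in $\mathbb S^D\setminus\gamma$. The complement of an arc in a sphere has zero reduced homology (Hatcher, 2002, Proposition 2B.1). This is a contradiction. ■

**Proof of Theorem 2.** Fix a cut of $G_M$. By Lemma 1, on at least one side of the cut every cell $a$ has a ball $B(a,2r_a)$, with $r_a\geqslant1$, that contains at least $cr_a^{D-1}$ cut edges.

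Select disjoint balls $B(a_i,2r_i)$ greedily, in decreasing order of radius. The balls $B(a_i,4r_i)$ cover that side. By (5), and since $\kappa\geqslant1$, its volume is at most

$$CL^\kappa\sum_ir_i^{D-\kappa}\leqslant CL^\kappa\sum_ir_i^{D-1}\leqslant CL^\kappa|\partial S|.\qquad■$$

### 4.3 Proof of the bound for the tempered walk.

**Proof of Lemma 3.** Put $p=1-e^{-1/T}$. Then $1/(2T)\leqslant p\leqslant1/T$ and $pL\geqslant D$. Let $R,R'$ be independent samples of hyperplanes with rate $p$.

We have $\mathsf P[|R'|\geqslant D]\geqslant1/2$. So for one of the classes, say $V_2$, the event $\mathcal F$ that $K_{R'}$ has a vertex in this class has probability at least $1/4$. Let $n_1$ be the number of vertices of $K_R$ in $V_1$. By (4) and independence,

$$\mathsf E\bigl(n_1[\mathcal F]\bigr)\geqslant\tfrac14p^D\lambda(V_1).\tag{8}$$

Suppose that $n_1>0$ and $\mathcal F$ holds. Pass from $R$ to $R\cup R'$ by adding one hyperplane at a time, and then to $R'$ by removing one at a time. Every intermediate set $U$ has at least $D$ elements.

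The cones $K_U$ and $K_{U\cup\{h\}}$ always share a vertex. For $|U|=D$, one of the two antipodal vertices survives. For $|U|>D$, the vertices generate $K_U$, which contains $a_0$, so $h$ cannot cut all of them off.

Hence the union of the graphs of all these cones is connected. It consists of segments and meets both classes, so it contains some $\sigma\in E_{12}$. The $D-1$ hyperplanes of $\sigma$ lie in $R\cup R'$. The hyperplanes that separate $\sigma$ from $a_0$ either all avoid $R$ or all avoid $R'$.

For a fixed $\sigma$, each of these two cases has probability at most $(2p)^{D-1}\lambda(\sigma)$. Conditionally on either case, $|R|$ is stochastically dominated by $D+\operatorname{Bin}(L,p)$, whose $\kappa$-th moment is at most $C(pL)^\kappa$. Since $n_1\leqslant C|R|^\kappa$, we get

$$\mathsf E\bigl(n_1[\mathcal F]\bigr)\leqslant Cp^{D-1}(pL)^\kappa\lambda(E_{12}).$$

Comparison with (8) completes the proof. ■

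**Proof of Lemma 4.** We use a variant of the classical assignment of cells to their lowest vertices (Matoušek, 2002).

Choose $u\in\mathbb R^d$ that is orthogonal to no vertex and has the following property: its orthogonal projection on the span of any set of at most $D$ objects has nonzero coefficients at all of them. These conditions exclude only finitely many hyperplanes. For a face $\varphi$, let $\operatorname{pr}\varphi$ be the point of the cone $\varphi$ nearest to $u$. Say that a cell $a$ *owns* its face $\varphi$ if $0\neq\operatorname{pr}a\in\varphi$. A cell owns at most $2^D$ faces, of which at most $D$ are facets.

*A face $\varphi$ with $z=\operatorname{pr}\varphi\neq0$ has exactly one owner.* Let $I$ index the hyperplanes through $z$. The optimality conditions give $u-z=\sum_{i\in I}\alpha_ix_i$, and all $\alpha_i$ are nonzero by the choice of $u$. A cell through $z$ has nearest point $z$ if and only if $\alpha_i\langle w,x_i\rangle\leqslant0$ on it for all $i\in I$. Exactly one cell through $z$ satisfies this. It contains $\varphi$, by the optimality conditions for $\varphi$.

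Draw an arrow from the owner of each facet to the other cell of that facet. Let $v$ be a vertex with $\langle u,v\rangle>0$, so that all faces containing $v$ have owners.

*Every cell containing $v$ can be reached from the owner of $v$ along at most $2^D$ arrows.* Indeed, suppose that $a\ni v$ does not own $v$. Then some facet $F\ni v$ of $a$ does not contain $\operatorname{pr}a$. The owner of $F$ is its other cell $a'$, and

$$\operatorname{dist}(u,a')=\operatorname{dist}(u,F)>\operatorname{dist}(u,a).$$

So we can follow arrows backwards among the $2^D$ cells at $v$, without repetition, until we reach the owner of $v$.

Now repeat the construction with $-u$, and keep both sets of owners and arrows. Every face then has an owner, and every vertex has exactly one. Each cell owns at most $2^{D+1}$ faces and has at most $2D$ outgoing arrows. Put a vertex in $V_1$ if its owner is in $S$, and in $V_2$ otherwise.

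Call a cell *exceptional* if it can be reached from an end of a cut edge along at most $2^D$ arrows. Each cut edge produces at most $C$ exceptional cells, all within bounded distance of it. Since $T\geqslant1$, the $\lambda$-weights of incident faces, or of cells at bounded distance, agree up to a factor $C$. So the exceptional cells have total weight at most $C\lambda(\partial S)$.

If a cell is not exceptional, the path to it from the owner of any of its vertices contains no cut edge. Thus all its vertices are in $V_1$ if the cell is in $S$, and in $V_2$ otherwise.

It follows that every cell containing a segment of $E_{12}$ is exceptional. Charging each such segment to an owner gives $\lambda(E_{12})\leqslant C\lambda(\partial S)$.

Charging each non-exceptional cell of $S$ to one of its vertices gives $\lambda(S)\leqslant C(\lambda(V_1)+\lambda(\partial S))$. Charging each edge inside $S$ to an owner gives $\operatorname{vol}S\leqslant C\lambda(S)+\lambda(\partial S)$. The same argument applies to $\bar S$. ■

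**Proof of Theorem 5.** For $T\leqslant L/(2D)$, Lemmas 3 and 4 show that the edge weights $\lambda$ give conductance at least $cT^{\kappa-1}L^{-\kappa}$. For $L/(2D)\leqslant T\leqslant L$, all these weights lie in $[e^{-2D},1]$, so the same bound follows from the case $T=L/(2D)$.

Finally, $|m(e)-\rho(e)|\leqslant m_0+1$ for every edge. Replacing $\lambda$ by $\omega$ therefore changes (1) by a factor of at most $e^{2(m_0+1)/T}$. ■

### 4.4 Construction of the samples.

**Proof of Theorem 6.** Write $w=(w_0,\dots,w_D)$. We describe each object by a linear form in $w$ that is positive when the object is classified correctly.

Put $n=L/(4d)$. Take integers $s\geqslant1$, $s'\geqslant0$ and $t\geqslant1$ with $s+s'\leqslant n$ and $t\leqslant n$. Put $N=\lfloor L/(4t)\rfloor$, so that $N\geqslant d$. The sample has three parts.

- *Gate.* There are $s$ forms $\theta w_0-w_D$ with distinct $\theta\in(0,\frac12]$, one of which has $\theta=\frac12$. There are also $s'$ forms $w_D-\theta w_0$ with distinct $\theta\in(\frac12,\frac34)$.
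- *Roof and floor.* These are the forms $q_w^\pm(i)+k\delta w_0$ for $1\leqslant i\leqslant N$ and $0\leqslant k<t$, where
$$q^\pm_w(\tau)=w_0\tau^D+\Lambda\sum_{j=1}^{D-1}w_j\tau^j+\Lambda^2(w_0\mp w_D).$$
- *Walls.* The remaining objects are split into $D$ groups of size at least $n$, which is possible because $L\geqslant 8d$. Group $j$ consists of forms $\theta w_0-f_j(w)$ with distinct $\theta\in[1,2]$. Here $f_j=w_j$ for $j<D$, and $f_D=-(w_1+\dots+w_{D-1})$.

We first choose $\delta>0$ small and then $\Lambda$ large. Last, we make a sufficiently small perturbation into general position. The vector $(1,0,\dots,0)$ makes $s'$ errors, so $m_0\leqslant s'$. Let $S$ be the set of cells that err on the object $\frac12w_0-w_D$.

*Both sides are large.* Let $I\subseteq\{1,\dots,N\}$ be a union of $\kappa$ pairs $\{2j,2j+1\}$, together with $\{1\}$ if $D$ is odd. There are at least $cN^\kappa$ such sets. The monic polynomial $\prod_{i\in I}(\tau-i)$ has degree $D$ and is positive on $\{1,\dots,N\}\setminus I$.

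Its values on $I$ can be changed independently while it stays monic. So for any $(k_i)\in\{1,\dots,t\}^I$, some nearby monic polynomial, used as $q_w^+$ with $w_0=1$, violates exactly $k_i$ roof forms at each $i\in I$ and no other roof form.

The corresponding vector has $w_j=O(1/\Lambda)$ for $0<j<D$ and $w_D=1+O(\Lambda^{-2})$ as $\Lambda\to\infty$. Its only other errors are on the first $s$ gate forms. These cells are distinct and survive the perturbation. Arguing in the same way with the floor, we obtain:

- $S$ has at least $cN^\kappa t^D$ cells with at most $s+Dt$ errors;
- $\bar S$ has at least $cN^\kappa t^D$ cells with at most $s'+Dt$ errors.

*The cut is small.* There are at most $CL^{D-1}$ cut edges in all. Consider one with $m(e)<n$. By compactness, for a small enough perturbation its signs agree weakly with those of the unperturbed forms at some $w\neq0$ with $w_D=w_0/2$.

Every wall group has a correctly classified object, so $f_j(w)\leqslant\theta_jw_0$ for some $\theta_j\in[1,2]$. Summing over $j$ gives $w_0\geqslant0$, and $w_0=0$ would force $w=0$. So we may take $w_0=1$, and then $|w_j|\leqslant2D$.

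At such a point all roof and floor forms are positive. The upper end of the edge errs on all $s+s'$ gate forms. In each wall group the errors are the forms with the smallest values of $\theta$. Some $f_j(w)$ is nonpositive, so some group has no errors.

Thus the edge is determined by $D$ error counts, one of which is zero. So every cut edge below level $n$ has $m(e)=s+s'+k$ with $k\geqslant0$, and at most $D(k+1)^{D-2}$ of them have a given $k$.

*Part (a).* Take $t=1$, $s=M-D$ and $s'=0$. Both sides have volume at least $cL^\kappa$ in $G_M$. Since $M<n$, every cut edge of $G_M$ has $k\leqslant D$, so there are at most $C$ of them.

*Part (b).* Take $t=\lceil T/(8d)\rceil$, $s=\bar m+1$ and $s'=\bar m$. Both sides have volume at least $ce^{-\bar m/T}T^D(L/T)^\kappa$. Since $n\geqslant4\bar m$,

$$\omega(\partial S)\leqslant e^{-2\bar m/T}\Bigl(\sum_{k\geqslant0}D(k+1)^{D-2}e^{-k/T}+CL^{D-1}e^{-n/(2T)}\Bigr)\leqslant Ce^{-2\bar m/T}T^{D-1}.$$

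Dividing by the volume gives the stated bound. ■

The same construction with $t=1$, $s=\bar m+1$, $s'=\bar m$ and $d\leqslant\bar m\leqslant L/(16d)$ gives a disconnected graph $G_{2\bar m}$. Both sides meet this graph, and it contains no cut edge.

## References

Source paper. Manuscript with the sections "Sources-based bound", "Overfitting bounds estimation with random walks" and "Compositions of linear classifiers".

M. L. Balinski. On the graph structure of convex polyhedra in n-space. *Pacific Journal of Mathematics*, 11:431–434, 1961.

K. S. Brown and P. Diaconis. Random walks and hyperplane arrangements. *Annals of Probability*, 26(4):1813–1854, 1998.

K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete and Computational Geometry*, 4:387–421, 1989.

M. Gromov. Filling Riemannian manifolds. *Journal of Differential Geometry*, 18:1–147, 1983.

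A. Hatcher. *Algebraic Topology*. Cambridge University Press, 2002.

D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*, second edition. American Mathematical Society, 2017.

T. Marc. Edge-isoperimetric inequalities in chamber graphs of hyperplane arrangements. arXiv:2604.01061, 2026.

J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

P. McMullen. The maximum numbers of faces of a convex polytope. *Mathematika*, 17:179–184, 1970.

P. Papasoglu. Uryson width and volume. *Geometric and Functional Analysis*, 30:574–587, 2020.

S. Semmes. Finding curves on general spaces through quantitative topology, with applications to Sobolev and Poincaré inequalities. *Selecta Mathematica*, 2:155–295, 1996.
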